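# Exact Individual Delay Limits for Consensus under Fast-Varying Input Delays: Known Delays for General Linear Agents, Unknown Delays for At Most Weakly Unstable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus criteria for heterogeneous time-varying delays certify a particular protocol, but do not say which delays a better protocol could tolerate. This paper studies that question for identical stabilizable linear agents on a fixed digraph with a spanning tree. Each input delay ranges over an individual interval with no bound on its rate, and consensus is required with vanishing inputs. There is a critical interval width $h^*$ that depends only on the agent model. If the delay signals are known in advance, consensus is achievable when all agents, except possibly one root, have widths below $h^*$. It is impossible when two agents, or one agent that is not a root, have widths above $h^*$. The same sufficient condition holds for unknown delays precisely when the agents have no exponentially unstable mode. For single-input agents, $h^*$ is determined by a scalar equation in the eigenvalues, and the boundary case is settled. If these agents have no exponentially unstable mode, $h^*$ is one third of their shortest undamped period.

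## 1. Introduction

In multi-agent systems (MASs), the command of each agent reaches its actuator after a delay that differs between agents and changes with time. Savino et al. (2016) and Jiang et al. (2022) treat such delays by linear matrix inequalities. Lee et al. (2026) assign an individual interval $[\tau_k^l,\tau_k^u]$ to each agent and seek the largest intervals that a given gain tolerates. All these conditions are sufficient only. When one of them fails, the cause may be the test, the protocol, or the delays themselves.

More is known for constant delays. Suppose the agents are at most weakly unstable, that is, they have no eigenvalue with positive real part. Low-gain protocols then tolerate unknown nonuniform constant delays below $\pi/(2\bar\omega)$, where $\bar\omega$ is the largest undamped frequency (Liu et al., 2020). For a single plant, Middleton and Miller (2007) bound the margin of linear time-invariant controllers, whereas periodic controllers tolerate any bounded range of constant delays (Miller and Davison, 2005).

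For time-varying delays, Qi et al. (2017) give ranges that time-invariant controllers can tolerate. Zhou et al. (2012) stabilize at most weakly unstable plants under arbitrarily long known delays, provided that the delay rate stays below one. These results do not locate the limit of all protocols when the rate is unrestricted.

This paper studies that limit for the agent model of Lee et al. (2026). The contributions are as follows.

1. For delay signals known in advance, solvability is decided by the widths $\tau_k^u-\tau_k^l$ and one number $h^*$, apart from the boundary case for multi-input agents. One agent may exceed $h^*$, and it must be a root (Theorem 1).
2. For at most weakly unstable agents, the same limit is reached without knowledge of the delay signals, the graph, or the number of agents. For every exponentially unstable agent model, unknown delays are strictly harder (Theorem 1).
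3. For single-input agents, $h^*$ is the least $h$ such that $1+e^{\lambda h}=e^{\lambda s}$ for some $s\in(0,h)$ and some eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$ (Theorem 2). In the at most weakly unstable case, this gives $h^*=2\pi/(3\bar\omega)$.

The obstruction is a loss of controllability, like that caused by pathological sampling (Kalman et al., 1963). A delay that replays old commands produces this loss with a smaller range than sampling does.

*Notations:* $\mathrm j=\sqrt{-1}$, $|\cdot|$ is the Euclidean norm, and $f_+=\max\{f,0\}$. A trigonometric sum is a finite real linear combination of functions $\cos(\omega t+\varphi)$, with $\omega\ge0$. Step functions have compact support. The letter $c$ denotes positive constants that may change between formulas. The conventions $\inf\emptyset=\infty$ and $1/0=\infty$ are used.

## 2. Problem Statement

### 2.1 Graph theory

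Consider a fixed digraph on $\{1,\dots,m\}$, $m\ge2$, with weights $a_{kl}\ge0$ and $a_{kk}=0$. There is an edge from $l$ to $k$ if $a_{kl}>0$. Let $d_k=\sum_la_{kl}$ and $L=\operatorname{diag}\{d_k\}-[a_{kl}]$. A *root* is an agent from which a directed path leads to every other agent.

### 2.2 System description

The agents are

$$\dot x_k(t)=Ax_k(t)+Bu_k(t-\tau_k(t)),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^r. \tag{1}$$

Every Borel function $\tau_k$ with values in $[\tau_k^l,\tau_k^u]\subset[0,\infty)$ is admissible. The *width* of agent $k$ is $\tilde\tau_k=\tau_k^u-\tau_k^l$. Inputs are Borel, locally bounded, and zero for $t<0$. The relative measurement of agent $k$ is $y_k=\sum_la_{kl}(x_k-x_l)$.

Let $\Lambda$ be the set of eigenvalues of $A$ with nonnegative real part. If $\Lambda$ is empty, zero inputs give consensus.

**Assumption 1.** The graph has a root, $(A,B)$ is stabilizable, and $\Lambda\neq\emptyset$.

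A *protocol* is any rule that assigns inputs to the initial states and the delay signals.

- It is *distributed* if $u_k$ does not depend on $x_l(0)$ when $l\ne k$ and no directed path leads from $l$ to $k$.
- It is *causal* if the inputs at time $t$ depend on the delay signals only through their values on $[0,t)$.
- It *achieves consensus* if $x_k-x_l\to0$ and $u_k\to0$ for all $k,l$, all initial states, and all admissible delays.

Distributed protocols may thus be nonlinear, exchange messages, measure absolute states, and use future delay values. The protocol $u_k=-Ky_k$ of Lee et al. (2026) is a special case, in which $u_k\to0$ follows from $x_k-x_l\to0$.

Three known results are needed.

**Lemma 1** (Duffin and Schaeffer, 1937). If $g$ is a trigonometric sum with frequencies at most $1$ and $|g|\le1$ on $\mathbb R$, then $g'^2+g^2\le1$.

**Lemma 2** (Dvoretzky et al., 1951). Let $f$ be an integrable vector function on a bounded interval, and let $\sigma_1,\dots,\sigma_q\ge0$ be measurable with sum $1$. Then the interval has a Borel partition $E_1,\dots,E_q$ with $\int_{E_i}f=\int\sigma_if$ for all $i$.

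**Lemma 3** (Ren and Beard, 2005). If a stochastic matrix has a positive diagonal and its graph has a root, then $1$ is a simple eigenvalue and all other eigenvalues have modulus less than $1$.

Dirichlet's recurrence property is also used: for finitely many frequencies $\omega_l$, there are $t_i\to\infty$ with $e^{\mathrm j\omega_lt_i}\to1$ for all $l$.

## 3. Main Result

For $p\in\mathbb R^n$, define $\psi_p(t)=B^Te^{-A^Tt}p$. Along (1),

$$\frac{d}{dt}\big[p^Te^{-At}x_k(t)\big]=\psi_p(t)^Tu_k(t-\tau_k(t)). \tag{2}$$

For $\alpha\ge0$, let $\mathcal P_\alpha$ consist of the real vectors in the span of the eigenvectors of $A^T$ whose eigenvalues have real part $\alpha$. If $p\in\mathcal P_\alpha\setminus\{0\}$, the entries of $e^{\alpha t}\psi_p(t)$ are trigonometric sums. By stabilizability, they are not all zero.

**Definition 1.** A width $h$ is *blocking* if there exist $\alpha\ge0$, $p\in\mathcal P_\alpha\setminus\{0\}$, and a Borel function $\theta:\mathbb R\to[0,h]$ such that

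$$\int_{\mathbb R}\psi_p(t)^Tv(t-\theta(t))\,dt=0 \tag{3}$$

for every bounded Borel $v$ with compact support. The *critical width* $h^*$ is the infimum of the blocking widths.

Every width above $h^*$ is blocking. The first theorem shows that $h^*$ governs consensus, and the second evaluates it.

**Theorem 1.** Let Assumption 1 hold.

**(a)** Suppose that two agents have blocking widths, or that an agent that is not a root has a blocking width. Then no distributed protocol achieves consensus.

**(b)** Suppose that

$$\text{there is a root }k_0\text{ such that }\tilde\tau_k<h^*\text{ for all }k\ne k_0. \tag{4}$$

Then consensus is achieved by a distributed protocol in which each agent knows its own delay signal in advance.

**(c)** Suppose that (4) holds and $A$ has no eigenvalue with positive real part. Then consensus is achieved by a causal distributed protocol in which agent $k$ uses only $y_k$, a common clock, and the data $A,B,k,d_k,\tau_k^l,\tau_k^u$.

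**(d)** Suppose that $A$ has an eigenvalue with positive real part. Then for every $h>0$ there is $\tau^l$ such that no causal protocol achieves consensus when two agents have the interval $[\tau^l,\tau^l+h]$.

**Proof.**

**Step 1: Proof of (a).** Let $h$ be the smallest blocking width among the agents, and take $p,\theta$ from Definition 1. Give each agent $k$ with a blocking width the delay $\tau_k=\tau_k^l+\theta$, and fix the other delays.

Apply (3) to the function $v$ that equals $u_k(\cdot-\tau_k^l)$ up to time $t$ and is zero afterwards. The integrand vanishes outside $[0,t+h]$ and equals the right side of (2) on $[0,t]$. Hence

$$\big|p^Te^{-At}x_k(t)-p^Tx_k(0)\big|\le\int_t^{t+h}|\psi_p(s)|\,ds\;\sup_{[t-\tau_k^u,\,t]}|u_k|.$$

The vector $e^{-A^Tt}p$ is bounded for $t\ge0$. Thus a protocol that achieves consensus satisfies

$$p^Te^{-At}x_l(t)\to p^Tx_k(0)\quad\text{for every agent }l. \tag{5}$$

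If $k$ and $k'$ both have blocking widths, (5) gives $p^Tx_k(0)=p^Tx_{k'}(0)$ for all initial states, which is false. If $k$ is not a root, some $x_l$ does not depend on $x_k(0)$, which also contradicts (5).

**Step 2: One input that works for every delay.** For (b) and (c), split $A$ into its Hurwitz part and its part with spectrum $\Lambda$. The states of the Hurwitz part tend to zero whenever the inputs do. In Steps 2–6, it is therefore assumed that all eigenvalues lie in $\Lambda$.

Fix $h<h^*$. For a step function $v$, define

$$J_h(p,v)=\sup_{\theta:\mathbb R\to[0,h]}\int_{\mathbb R}\psi_p(t)^Tv(t-\theta(t))\,dt.$$

This function is finite and sublinear in $p$, and hence continuous in $p$. The claim is that

$$\text{every }p\in\mathcal P_\alpha\setminus\{0\}\text{ admits a step function }v\text{ with }J_h(p,v)<0. \tag{6}$$

Choose $\varepsilon>0$ and an integer $q$ with $h+\varepsilon\le q\varepsilon<h^*$. For $i\in\mathbb Z$, let $C_i=[i\varepsilon,(i+1)\varepsilon)$ and $U_i=[i\varepsilon,(i+q)\varepsilon)$. Let $\Sigma$ be the set of families $(\sigma_i)$ of nonnegative measurable functions such that $\sigma_i$ vanishes outside $U_i$ and $\sum_i\sigma_i=1$ almost everywhere.

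The set $\Sigma$ is convex and compact in the product of the weak-* topologies of $L^\infty(U_i)$. Therefore

$$\mathcal K=\Big\{\Big(\int\sigma_i\psi_p\Big)_{i\in\mathbb Z}:\ \sigma\in\Sigma\Big\}$$

is convex and compact in $(\mathbb R^r)^{\mathbb Z}$ with the product topology.

Suppose that $0\in\mathcal K$. Apply Lemma 2 on each cell, using the $q$ indices $i$ for which $U_i$ contains that cell. This gives a Borel partition of $\mathbb R$ into sets $E_i\subset U_i$ with $\int_{E_i}\psi_p=0$. The function $\theta(t)=t-i\varepsilon$, $t\in E_i$, then satisfies (3). Thus $q\varepsilon<h^*$ is blocking, a contradiction.

By the Hahn–Banach theorem, a continuous linear functional strictly separates $0$ from $\mathcal K$. Such a functional involves finitely many coordinates. Hence there is a finitely supported sequence $(v_i)$ with

$$\sup_{\sigma\in\Sigma}\sum_iv_i^T\int\sigma_i\psi_p<0.$$

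Set $v=v_i$ on $C_i$. For any $\theta$ with values in $[0,h]$, the indicators of the sets $\{t:t-\theta(t)\in C_i\}$ form an element of $\Sigma$. This proves (6).

**Step 3: Finitely many inputs for all directions.** Let $p\ne0$ be arbitrary. Decompose it along the spectral subspaces of $A^T$, grouped by real part. Let $p'$ be the nonzero component with the smallest real part $\alpha$. On the corresponding subspace, write $-A^T=-\alpha I+S+Z$, where $S$ is semisimple with imaginary spectrum, $Z$ is nilpotent, and $SZ=ZS$.

Let $d$ be maximal with $Z^dp'\ne0$, and put $\hat p=Z^dp'/d!\in\mathcal P_\alpha$. Choose $t_i\to\infty$ with $e^{St_i}\to I$. Then

$$e^{\alpha t_i}t_i^{-d}\,\psi_p(t_i+t)\to\psi_{\hat p}(t)$$

uniformly on compact sets. If $v$ is given by (6) for $\hat p$, then $J_h(p,v(\cdot-t_i))<0$ for large $i$. Thus (6) holds for all $p\ne0$, with $v$ supported arbitrarily far to the right.

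Now let $h=\tilde\tau_k<h^*$, and use only functions $v$ supported in $[\tau_k^l,\infty)$. Finitely many of the open sets $\{p:J_h(p,v)<0\}$ cover the unit sphere. After scaling, the corresponding functions $v_i$ satisfy $\min_iJ_h(p,v_i)\le-|p|$ for all $p$.

Put $w_i(t)=v_i(t+\tau_k^l)$, and choose $T=T_k$ so that all $w_i$ are supported in $[0,T-\tau_k^u)$. The delayed inputs then vanish outside $[0,T)$. Define

$$\delta_i(\tau)=\int_0^Te^{-At}Bw_i(t-\tau(t))\,dt.$$

There is a constant $C$, and for each $p$ an index $i(p)$, such that

$$p^T\delta_{i(p)}(\tau)\le-|p|,\qquad|\delta_i(\tau)|\le C\quad\text{for all }i, \tag{7}$$

for every delay $\tau$ admissible for agent $k$.

**Step 4: Proof of (b).** Consider

$$\dot z=Az+Bu_k(t-\tau_k(t)). \tag{8}$$

By (7), the convex hull of the vectors $\delta_i(\tau_k)$ contains the unit ball. An agent that knows $\tau_k$ can therefore find numbers $\mu_i$ with $\sum_i\mu_i\delta_i(\tau_k)=-z(0)$. The input $\sum_i\mu_iw_i$ gives $z(T)=0$.

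Take a spanning tree rooted at $k_0$, and set $u_{k_0}=0$. Let the other agents act on consecutive intervals of lengths $T_k$, each after its parent. On the interval of agent $k$, its difference from its parent obeys (8) and is steered to zero. The difference remains zero afterwards, which proves (b).

**Step 5: A local feedback for unknown delays.** In this step and the next, $A$ has imaginary spectrum. The construction uses the parametric Lyapunov equation of Zhou et al. (2009). Let $F=e^{AT}$. For $0<\rho<1$, define

$$\Gamma=\sum_{i\ge0}\rho^iF^{-i}(F^{-i})^T,\qquad\text{so that}\qquad\Gamma=I+\rho F^{-1}\Gamma (F^{-1})^T.$$

All eigenvalues of $F$ have modulus one, so $\sum_i|(F^{-i})^Tz|^2=\infty$ for every $z\ne0$. By compactness of the unit sphere, $\lambda_{\min}(\Gamma)\to\infty$ as $\rho\to1$.

Fix $\rho$ with $\lambda_{\min}(\Gamma)\ge1+C^2$. Then $P=\Gamma^{-1}$ and $Q=(\Gamma-I)^{-1}$ satisfy

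$$F^TPF=\rho Q,\qquad Q-P=QP\le Q^2,\qquad Q\le C^{-2}I.$$

At the start of each period of length $T$, compute $p=Qz$ and apply $|p|\,w_{i(p)}$ in (8). The next sample is $z^+=F(z+\delta)$. By (7), $p^T\delta\le-|p|^2$ and $|\delta|\le C|p|$. For $V(z)=z^TPz$, it follows that

$$V(z^+)=\rho\big(z^TQz+2p^T\delta+\delta^TQ\delta\big)\le\rho\big(V(z)+|p|^2-2|p|^2+|p|^2\big)=\rho V(z).$$

Thus there is $\gamma>0$ such that, for all admissible delays,

$$|z(t)|+|u_k(t)|\le c\,e^{-\gamma t}|z(0)|. \tag{9}$$

**Step 6: Proof of (c).** Call agent $k$ active if $\tilde\tau_k<h^*$ and $d_k>0$. By (4), every agent other than $k_0$ is active. An inactive agent applies no input.

Divide time into rounds $N=1,2,\dots$, where round $N$ consists of $N$ slots of length $N$. An active agent $k$ acts only in slot $k$ of each round $N\ge k$. In such a slot $[t_0,t_1]$, it applies $\lfloor N/T_k\rfloor$ periods of the feedback of Step 5 to

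$$z(t)=\frac1{d_k}\Big(y_k(t)-\tfrac12e^{A(t-t_0)}y_k(t_0)\Big).$$

All other delayed inputs vanish in this slot, so $z$ obeys (8).

Put $\xi_l=e^{-At}x_l$, $\bar\xi_k=\sum_la_{kl}\xi_l/d_k$, and $\Omega=\max_{l,l'}|\xi_l-\xi_{l'}|$. Only $\xi_k$ changes in the slot, and

$$\xi_k(t)=\tfrac12\big(\xi_k(t_0)+\bar\xi_k(t_0)\big)+e^{-At}z(t). \tag{10}$$

Round $N$ ends by time $N^3$, so $\|e^{\pm At}\|\le cN^{3n}$ during it. By (9), the last term of (10) has norm at most $cN^{6n}e^{-\gamma N}\Omega(t_0)$ at $t=t_1$.

Let $e_k$ be the $k$th unit vector. Define $G_k=I-e_ke_k^TL/(2d_k)$ for active agents, $G_k=I$ otherwise, and $G=G_m\cdots G_1$. Denote values at the start of round $N$ by the superscript $(N)$. For $N\ge m$,

$$\xi^{(N+1)}=(G\otimes I_n)\xi^{(N)}+R_N,\qquad|R_N|\le\epsilon_N\Omega^{(N)},\qquad\epsilon_N\to0.$$

Each $G_k$ is stochastic with diagonal entries at least $1/2$. Hence $G\ge2^{-m}G_k$ entrywise. Thus $G$ has a positive diagonal, and $k_0$ is a root of its graph.

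By Lemma 3, $G\otimes I_n$ is a strict contraction in some norm on the quotient by the consensus subspace. Since $\Omega$ is also a norm on this quotient and $\epsilon_N\to0$, the sequence $\Omega^{(N)}$ decays geometrically. By (9) and (10), all $|x_k-x_l|$ and $|u_k|$ during round $N$ are bounded by a polynomial in $N$ times $\Omega^{(N)}$. This proves (c).

**Step 7: Proof of (d).** Let $A^Tw=\lambda w$, with $w\neq0$ and $\operatorname{Re}\lambda>0$. Put $\varepsilon=h/2$, $\kappa=e^{-\lambda\varepsilon}$, and $C_0=1+|1-\kappa|^{-1}$. Choose an integer $\ell\ge1$ with

$$2C_0\sum_{i>\ell}|\kappa|^i<1, \tag{11}$$

and set $\tau^l=\ell\varepsilon$.

For a binary sequence $b$, give the two agents $k,k'$ the common delay defined by

$$t-\tau(t)=(i-\ell-b_i)\varepsilon\quad\text{on }[i\varepsilon,(i+1)\varepsilon).$$

Fix the other delays, and fix initial states with $\zeta_0=w^T(x_k(0)-x_{k'}(0))\ne0$.

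Suppose that a causal protocol achieves consensus. Let $\nu_i=w^TB(u_k-u_{k'})(i\varepsilon)$ and $\Delta_i=\nu_i-\nu_{i-1}$. Then $\Delta_i$ depends only on $b_0,\dots,b_{i-1}$, and $\Delta_i\to0$ for every $b$. Integrating the derivative of $e^{-\lambda t}w^T(x_k-x_{k'})$ over $[0,\infty)$ gives

$$\sum_{i\ge0}\kappa^i\Delta_i\Big(\frac1{1-\kappa}-b_{i+\ell}\Big)=-\frac{\lambda\zeta_0}{(1-\kappa)\kappa^\ell}\ne0\quad\text{for every }b. \tag{12}$$

Start from any $b$ and an index $i$ with $\Delta_i\ne0$. Flip $b_{i+\ell}$, and denote the new increments by $\Delta'$. They agree with $\Delta$ up to index $i+\ell$. Subtracting the two instances of (12) gives

$$|\Delta_i|\le C_0\sum_{q>i+\ell}|\kappa|^{q-i}\big(|\Delta_q|+|\Delta'_q|\big).$$

By (11), one of the two sequences has an increment of modulus greater than $|\Delta_i|$ at some index $q>i+\ell$. Keep that sequence and repeat the argument at $q$. Later flips do not change the increments already selected. The limiting sequence $b$ therefore has $\Delta_i\not\to0$, a contradiction. ∎

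To evaluate $h^*$, let $\bar\omega=\max_{\lambda\in\Lambda}|\operatorname{Im}\lambda|$ and

$$H(\lambda)=\inf\big\{h>0:\ 1+e^{\lambda h}=e^{\lambda s}\text{ for some }s\in(0,h)\big\}.$$

For real $\lambda$, $H(\lambda)=\infty$. For $\lambda=\mathrm j\omega$, the equation forces $|2\cos(\omega h/2)|=1$. The first solution has $s=h/2$, so $H(\mathrm j\omega)=2\pi/(3|\omega|)$.

**Theorem 2.** Under Assumption 1,

$$\min_{\lambda\in\Lambda}H(\lambda)\le h^*\le\frac{\pi}{\bar\omega}.$$

If $r=1$, the left inequality is an equality, and $h^*$ is itself blocking when it is finite. If $\operatorname{rank}B=n$, the right inequality is an equality.

**Proof.**

**Step 1: A geometric description of $H$.** Let $\lambda=\alpha+\mathrm j\omega$, with $\alpha\ge0$ and $\omega>0$. Rescale time so that $\omega=1$, and put $\Phi(t)=e^{-\alpha t}\cos t$. On $[-\pi/2,\pi/2]$, this function increases strictly from $0$ to its maximum $M$ at $t^*=-\arctan\alpha$, and then decreases strictly to $0$.

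For $\mu\in[0,M]$, define $a(\mu)\le t^*\le b(\mu)$ in this interval by

$$\Phi(a(\mu))=\mu,\qquad\Phi(b(\mu))=M-\mu.$$

The derivative of $b(\mu)-a(\mu)$ is $1/|\Phi'(b(\mu))|-1/\Phi'(a(\mu))$. It tends to $+\infty$ as $\mu\to0$ and to $-\infty$ as $\mu\to M$. The difference is therefore maximized at an interior point, giving a pair $(a,b)$ with

$$\Phi(a)+\Phi(b)=\Phi(t^*),\qquad\Phi'(a)+\Phi'(b)=0=\Phi'(t^*).$$

Since $\Phi=\operatorname{Re}e^{-\lambda t}$ and $\lambda$ is not real, these equations give $e^{-\lambda a}+e^{-\lambda b}=e^{-\lambda t^*}$. Hence $H(\lambda)\le b-a$.

Conversely, suppose that $1+e^{\lambda h}=e^{\lambda s}$ with $0<s<h<b-a$. Choose $[b'-h,b']\subset[a,b]$ containing $t^*$. Then

$$M<\Phi(b'-h)+\Phi(b')=\Phi(b'-s)\le M,$$

which is impossible. Thus $H(\lambda)=b-a$. Moreover, $b-a\ge\pi/2-t^*$ and $a>-\pi/2$, so $0<b<\pi/2$.

**Step 2: A blocking delay for $r=1$.** Let $\lambda\in\Lambda$ be as in Step 1, with eigenvector $w$ of $A^T$. The vector $p=\operatorname{Re}(-\lambda w/B^Tw)$ satisfies $\psi_p=\Phi'$. Define $\theta=0$ on $[-\pi/2,t^*)$ and

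$$\theta(b(\mu))=b(\mu)-a(\mu),\qquad0\le\mu<M.$$

Extend $\theta$ with period $\pi$. Then $0\le\theta\le H(\lambda)$, and a change of variables on each monotone branch gives

$$\int_{-\pi/2}^{\pi/2}\Phi'(t)\,v(t-\theta(t))\,dt=\int_0^Mv(a(\mu))\,d\mu-\int_0^Mv(a(\mu))\,d\mu=0.$$

Since $\Phi(t+\pi)=-e^{-\alpha\pi}\Phi(t)$, the same holds on every other period of $\theta$. Thus $H(\lambda)$ is blocking.

**Step 3: A mixture of frequencies is no worse.** For $W=[t_1,t_2]$, write

$$D(\Psi,W)=\Psi(t_2)-\int_W(\Psi')_+.$$

Let $g$ be a trigonometric sum with frequencies at most $1$ and $|g|\le1=g(0)$. The claim is that $\Psi=e^{-\alpha t}g$ satisfies

$$D(\Psi,[a_1,b])\ge\Phi(a_1)+\Phi(b)-M>0\quad\text{for }a<a_1<t^*. \tag{13}$$

By Lemma 1, $\beta=\arccos g$ is $1$-Lipschitz, so $0\le\beta(t)\le|t|$. On $[a_1,0]$,

$$\Psi'\le e^{-\alpha t}(\sin|t|-\alpha\cos t)=\Phi'.$$

Therefore $\int_{a_1}^0(\Psi')_+\le M-\Phi(a_1)$.

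On $[0,b]$, set $Y(t)=e^{-\alpha b}\cos(\beta(t)+b-t)$. Here $\beta\le\beta+b-t\le b<\pi/2$, and almost everywhere

$$Y'=e^{-\alpha b}\sin(\beta+b-t)\,(1-\beta')\ge0.$$

At almost every point where $\Psi'>0$, one has $\sin\beta>0$ and $\beta'<0$. Since $\cot\beta\ge\pi/2-\beta\ge b-t$, it follows there that

$$\Psi'\le e^{-\alpha t}\sin\beta\,(1-\alpha\cot\beta)\le e^{-\alpha(t+\cot\beta)}\sin\beta\le e^{-\alpha b}\sin\beta\le Y'.$$

Hence $\int_0^b(\Psi')_+\le Y(b)-Y(0)=\Psi(b)-\Phi(b)$. The two integral bounds give (13).

**Step 4: The lower bound.** Let $h<\min_\Lambda H$ and $p\in\mathcal P_\alpha\setminus\{0\}$. It suffices to find $v$ with $J_h(p,v)<0$, since this excludes (3). Take a nonzero entry $\psi$ of $\psi_p$, and use only the corresponding input channel. Let $\omega$ be the largest imaginary part among the eigenvalues with real part $\alpha$.

If $\omega=0$, then $\psi$ has constant sign. In this case, and also when $\alpha=0$ and $\psi$ has nonzero mean, a long rectangular pulse of suitable sign works.

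Otherwise, rescale time so that $\omega=1$. Write $\psi=\Psi'$, where $\Psi=e^{-\alpha t}g$ and $g$ is a trigonometric sum with frequencies at most $1$. If $\alpha=0$, choose the integration constant so that $\sup g=-\inf g$. A nonzero factor in $\psi$ can be absorbed into $v$, so assume $\sup g=\sup|g|=1$. After increasing $h$ if necessary, $h=b-a_1$ with $a<a_1<t^*$.

By recurrence, there are $t_i\to\infty$ with $g(t_i)\to1$. A subsequence of $g(t_i+\cdot)$ converges in $C^1$ to a function of the kind treated in Step 3. Hence $D(\Psi,W)>0$ for some arbitrarily late intervals $W$ of length $h$. If $\alpha=0$, the same is true for $-\Psi$.

Let $v$ be the indicator of $[s_1,s_2)$, with $s_2>s_1+h$, and let $W_i=[s_i,s_i+h]$. The delayed pulse equals $1$ between $W_1$ and $W_2$, and vanishes before $W_1$ and after $W_2$. Thus

$$J_h(p,v)\le\int_{W_1}\psi_++\Psi(s_2)-\Psi(s_1+h)+\int_{W_2}\psi_+=-D(\Psi,W_1)-D(-\Psi,W_2).$$

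Choose $W_1$ with $D(\Psi,W_1)>0$. If $\alpha=0$, choose a later $W_2$ with $D(-\Psi,W_2)>0$. If $\alpha>0$, take $s_2$ large, since $D(-\Psi,W_2)\to0$. In both cases $J_h(p,v)<0$. Together with Step 2, this also proves the assertion for $r=1$.

**Step 5: The upper bound.** Suppose that $\bar\omega>0$. Let $p$ be the real part of an eigenvector of $A^T$ for $\alpha+\mathrm j\bar\omega\in\Lambda$. Then

$$\psi_p(t+\pi/\bar\omega)=-e^{-\alpha\pi/\bar\omega}\psi_p(t).$$

The constant delays $0$ and $\pi/\bar\omega$ cannot both give a negative integral. Hence $J_{\pi/\bar\omega}(p,v)\ge0$ for every $v$, and (6) implies $h^*\le\pi/\bar\omega$.

Finally, let $\operatorname{rank}B=n$, $h<\pi/\bar\omega$, and $p\in\mathcal P_\alpha\setminus\{0\}$. On $\mathcal P_\alpha$, write $-A^T=-\alpha I+S$, and choose an inner product for which $S$ is skew-adjoint. For $s\in[0,h+1]$, choose $v(s)$ continuously so that

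$$q^TBv(s)=\langle q,e^{S(s+h/2)}p\rangle\quad\text{for all }q\in\mathcal P_\alpha.$$

Set $v=0$ elsewhere. Whenever $t-\theta(t)\in[0,h+1]$, the integrand in (3) is at least $e^{-\alpha t}\cos(\bar\omega h/2)\langle p,p\rangle>0$. This includes all $t\in[h,h+1]$, so $h$ is not blocking. ∎

**Remark 1.** The protocol in Theorem 1(c) is nonlinear and time-varying. No claim is made that a static gain reaches $h^*$. However, part (a) limits every valid criterion for $u_k=-Ky_k$, whatever gain and Lyapunov–Krasovskii functional are used.

**Remark 2.** If a spanning tree rooted at $k_0$ is available in case (c), the convergence can be made exponential. Set $u_{k_0}=0$, and let each other agent continually apply the feedback leading to (9) to its difference from its parent. The parent's input is an additive disturbance in (8). Since $V^{1/2}$ is a norm, $V(z^+)^{1/2}\le\sqrt\rho\,V(z)^{1/2}+c\,\bar u$, where $\bar u$ bounds the parent's delayed input over the period. Induction along the tree gives exponential decay.

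Combining the two theorems gives the following corollary.

**Corollary 1.** Let Assumption 1 hold and $r=1$. A distributed protocol achieving consensus, possibly using future delay values, exists if and only if some root $k_0$ satisfies

$$\tau_k^u-\tau_k^l<\min_{\lambda\in\Lambda}H(\lambda)\quad\text{for all }k\ne k_0.$$

If $A$ has no eigenvalue with positive real part, the right side equals $2\pi/(3\bar\omega)$, and the same condition is necessary and sufficient for causal distributed protocols.

The blocking delay above has jumps and replays old commands. The limit changes when commands must keep their order.

**Corollary 2.** Suppose that only delays with $t-\tau_k(t)$ nondecreasing are admissible. Then Corollary 1 holds with the right side replaced by $\pi/\bar\omega$ in both statements.

**Proof.** If $\bar\omega>0$, take $\Phi$ and $p$ as in the proof of Theorem 2, for an eigenvalue in $\Lambda$ with imaginary part $\bar\omega$. Holding the command constant between consecutive zeros of $\Phi$ gives (3) with width $\pi/\bar\omega$. Necessity follows as in Theorem 1(a).

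For sufficiency, restrict the supremum in $J_h$ to order-preserving delays. This class is shift-invariant, so Steps 3–6 of Theorem 1 apply once (6) is established. In Step 4 of Theorem 2, the cases treated by a long pulse are unchanged.

In the remaining case, $\omega=1$ and $h<\pi$. The delayed pulse is now the indicator of an interval. Its effect is therefore $\Psi(t_2)-\Psi(t_1)$ with $t_i\in W_i$. By Lemma 1, $g>0$ on any $W_1$ centered where $g$ is sufficiently close to $1$. If $\alpha=0$, center a later $W_2$ where $g$ is close to $-1$. If $\alpha>0$, take $W_2$ sufficiently late. This gives (6). ∎

## 4. Numerical Example

**Example 1.** Consider the robot model used by Lee et al. (2026),

$$\ddot\eta_k+d\,\dot\eta_k+s\,\eta_k=u_k(t-\tau_k(t)).$$

Table 1 lists the limits given by Corollaries 1 and 2.

*Table 1. Critical widths for Example 1*

| $(d,s)$ | $\Lambda$ | All delays | Order-preserving delays | Sufficient for unknown delays |
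|---|---|---|---|---|
| $(1,0)$ | $\{0\}$ | $\infty$ | $\infty$ | yes |
| $(0,1)$ | $\{\pm\mathrm j\}$ | $2\pi/3\approx2.094$ | $\pi$ | yes |
| $(-2,2)$ | $\{1\pm\mathrm j\}$ | $H(1+\mathrm j)\approx2.39$ | $\pi$ | no |

The first row has the parameters of Lee et al. (2026). For these agents, any bounded intervals can be tolerated by a suitable protocol.

For the second row, the blocking delay is $\tau_k=\tau_k^l+\theta$, where $\theta$ has period $\pi$ and

$$\theta(t)=\begin{cases}0,&-\pi/2\le t<0,\\ t+\arccos(1-\cos t),&0\le t<\pi/2.\end{cases}$$

Under this delay, $|\dot\eta_k(\pi/2+i\pi)|$ is the same for all integers $i\ge0$, whatever input is applied.

**Example 2.** Place three agents with $(d,s)=(0,1)$ on the chain $1\to2\to3$. For the intervals $[0,100]$, $[10,12]$, and $[50,52]$, condition (4) holds, and consensus is achievable with unknown delays. For the intervals $[0,0]$, $[0,2.1]$, and $[0,0]$, no distributed protocol achieves consensus, even with the delays known in advance. Thus a common upper bound on the delays cannot decide solvability.

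## 5. Conclusion

For delays of unrestricted rate that are known in advance, the solvability of consensus is governed by the individual interval widths, one critical width, and the roots of the graph. The same sufficient condition covers unknown delays exactly when the agents have no exponentially unstable mode. For single-input agents of this kind, the limit is one third of the shortest undamped period, or one half if commands keep their order.

Two questions remain open here: the exact region for exponentially unstable agents with unknown delays, and the boundary case $\tilde\tau_k=h^*$ for general multi-input agents.
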